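# Solving Prediction Games with Overlapping Batches: The Optimal One-Round Error on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is distributed over $k$ nodes in batches that may overlap. Each node sends one message, and a reducer has to output the solution defined by the whole sample. We determine the smallest mean squared error of any such protocol for isotropic Gaussian data, when $k$ is fixed, the dimension $d$ grows in proportion to the sample size, and messages have $d^{1+o(1)}$ bits. Protocols may know the data distribution. No reducer does better than adding up suitable messages. For the logistic prediction game, regularized so that its equilibrium is unique, the optimal error is proportional to the probability that a random set of instances lies in no batch. The size of this set is that of an explicit Galton–Watson tree. If each node holds a fraction $p$ of the data, squared error $\varepsilon$ therefore takes $(1/p)^{\Theta(\log^2(1/\varepsilon))}$ nodes. For high-dimensional ridge regression, we obtain the exact worst-case exponent of the error in $k$, and attain it without knowledge of the distribution.

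## 1 Introduction

A spam filter faces senders who adapt their messages to it. Prediction games [7] describe this situation by a learner and a data generator with separate cost functions. Their equilibrium depends on the entire training sample and is expensive to compute. Großhans and Scheffer [13] therefore try to obtain it in one MapReduce round: every node solves the game on its own batch, and the results are averaged. They recommend overlapping batches, but observe that the averaged parameters are not an equilibrium. Their work leaves open whether a better reducer, better local computations or more overlap would remove the gap.

For disjoint batches, averaging is statistically efficient when the batches are large [23]. It loses accuracy when the dimension is comparable to the batch size [10,21]. Overlapping or resampled batches are used in [2,9,24], each time with a particular reducer.

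Lower bounds for arbitrary reducers are known for disjoint batches. Salehkaleybar et al. [22] bound the error in estimating the population minimizer. Arjevani and Shamir [3] treat worst-case quadratics and note that their constructions do not cover randomly partitioned data. Afrati et al. [1] bound data replication under the requirement that all inputs of an output meet at one machine. We know of no earlier bound for learning problems that allows both overlap and an arbitrary reducer.

This paper determines the optimal one-round error for every data-independent choice of batches. We consider Gaussian data, a fixed number of nodes, proportionally growing dimension and sample size, and messages of nearly linear length.

- **The reducer only needs to add.** For every symmetric, rotation-equivariant target with concentrated inner products, a protocol can recover exactly those interactions between instances that lie within one batch (Theorem 1).
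- **A branching process describes the interactions.** This gives the optimal error for regularized linear classifiers with smooth losses, and for the logistic game of [13] under a regularization condition that ensures uniqueness (Theorems 2 and 3).
- **Overlap helps slowly.** For this game, the error decays more slowly than every power of $k$, even if each node holds 99% of the data (Theorem 4). For ridge regression it decays polynomially, and we find the worst-case exponent (Theorem 5).

The lower bounds hold even if the nodes know the data distribution. The matching protocols use this knowledge, except in Theorem 5.

Two earlier techniques enter the proofs. Running a simultaneous protocol on a grid of inputs and counting its distinct messages goes back to Babai et al. [4] and Pudlák et al. [19]. We combine this idea with rotation invariance and the Hoeffding decomposition. Section 4 uses the leave-one-out method of El Karoui [12]. Fixed-point equations like our Equation (6) are known for resampled estimators [6,8], and trees are known to govern low-degree approximations in related models [17]. We derive the equation that we need and read the interactions from it.

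Section 2 defines the game and the protocols. Section 3 characterizes optimal aggregation, and Section 4 computes the interactions of the equilibrium. Section 5 derives the required number of nodes, and Section 6 concludes.

## 2 Problem Setting and Aggregation Model

The sample consists of $n$ independent pairs with uniform labels $y_i\in\{-1,1\}$ and $x_i\sim N(y_i\mu,I_d)$. The vectors $\xi_i=y_ix_i\sim N(\mu,I_d)$ are independent of the labels. Let $X$ be the matrix with rows $\xi_i$, and let $\bar\xi$ be their mean. Limits are taken as $d\to\infty$, with $n/d\to\alpha\in(0,\infty)$ and $|\mu|$ fixed.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|F\|_2^2=\mathbb E|F|^2$. Positive constants $c,C$ may change from line to line.

**The game.** As in [13], the learner chooses $w\in\mathbb R^d$ and the generator chooses a transformation $x\mapsto x+Ax$. Both use the logistic loss $\ell(z)=\log(1+e^{-z})$, the generator with the opposite label. With $v=(I+A)^{\mathsf T}w$, their costs are

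$$\theta_f=\frac1n\sum_i\ell(\langle\xi_i,v\rangle)+\frac{\rho_f}2|w|^2,\qquad \theta_g=\frac1n\sum_i\ell(-\langle\xi_i,v\rangle)+\frac{\rho_g}2\|A\|_F^2 .$$

**Assumption 1.** *The constants $\rho_f,\rho_g>0$ satisfy $\rho_f\rho_g>K^2/4$ for some $K>1+|\mu|+\alpha^{-1/2}$.*

The event $\|X\|\le K\sqrt n$ has probability $1-e^{-\Omega(d)}$. On this event, Assumption 1 implies the regularization condition of [13], and the equilibrium $(w^*,A^*)$ is unique (Lemma 3). Outside it, we define $w^*$ by first clipping the singular values of $X$ at $K\sqrt n$.

**Protocols.** A protocol chooses batches $B_1,\dots,B_k\subseteq[n]$ independently of the data. Node $a$ sees the instances in $B_a$ and sends a bit string of fixed length. The total length is $b$. The reducer sees only the messages and outputs $\hat F\in\mathbb R^d$. Its *error* for a target $F(X)$ is $\mathbb E|\hat F-F|^2$.

Computation is unrestricted, and all parties may share randomness. The labels can be counted as part of this randomness. A sequence of protocols is *short* if $b\le d^{1+o(1)}$. This allows each node to send polylogarithmically many parameter vectors with polylogarithmically many bits per entry.

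**Interactions.** Let $E_B$ denote conditional expectation given the instances in $B$. The Hoeffding decomposition [11] writes a square-integrable $F$ as an orthogonal sum $\sum_{S\subseteq[n]}F_S$, with $E_BF=\sum_{S\subseteq B}F_S$. The weight of the interactions of order $j$ is

$$W_j=\sum_{|S|=j}\|F_S\|_2^2 .$$

A set is *covered* if it lies within some batch. Let $u_j$ be the fraction of $j$-element sets that are uncovered, with $u_j=1$ for $j>n$. If all batches have size at most $pn$, a union bound gives

$$u_j\ge1-kp^j.\tag{1}$$

Finally, $X^B$ denotes the sample that keeps the instances in $B$ and redraws all others independently. Thus $\mathbb E\langle F(X),F(X^B)\rangle=\|E_BF\|_2^2$.

## 3 Analysis of the Aggregation Step

A reducer that adds its messages can only produce covered interactions. In general, other reducers can do more: they can multiply two vectors entry by entry, for example. We show that this is of no use for targets of the following kind.

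**Assumption 2.** *The target $F(X)\in\mathbb R^d$ has the following properties.*

1. *It is invariant under permutations of the instances, and $\|F\|_2=O(1)$.*
2. *Applying a rotation $U$ to all instances changes $F$ to $UF$.*
3. *$\operatorname{Var}\langle F(X),F(X^B)\rangle=O(1/d)$, uniformly in $B\subseteq[n]$.*

This section uses only that the instances are independent and share a law that is invariant under the rotations fixing some unit vector $e$.

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_s\subseteq[n]$ be sets such that every batch lies in one of them. Let $R(X)\in\mathbb R^d$ satisfy Assumption 2(2), $E_{\Gamma_l}R=0$ for all $l$, and $\operatorname{Var}\langle R(X),R(X^B)\rangle\le\sigma^2$ for all $B$. For $d\ge4$ and every integer $T\ge1$, each deterministic protocol with $b$ bits satisfies*

$$\mathbb E\langle R,\hat F\rangle\le\|\hat F\|_2\left(C\|R\|_2\sqrt{\frac{b+d}{dT}}+(T^s\sigma^2)^{1/4}\right),$$

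*where $C$ is an absolute constant.*

*Proof.* Put $M=T^s$, $m=\|R\|_2$ and $L_i=\{l:i\notin\Gamma_l\}$. For each $i$ and each element of $[T]^{L_i}$, draw an independent copy of $\xi_i$. For $\tau\in[T]^s$, let row $i$ of $X(\tau)$ be the copy indexed by the restriction of $\tau$ to $L_i$. Each $X(\tau)$ has the law of $X$.

Let $Y$ and $\hat Y$ be the $d\times M$ matrices with columns $R(X(\tau))$ and $\hat F(X(\tau))$. Then

$$\mathbb E\langle Y,\hat Y\rangle=M\,\mathbb E\langle R,\hat F\rangle,\qquad \mathbb E\|\hat Y\|_F^2=M\|\hat F\|_2^2 .$$

*The matrix $\hat Y$ has few possible values.* If $B_a\subseteq\Gamma_l$, the input of node $a$ does not depend on $\tau_l$. Its messages on the whole grid are therefore determined by $T^{s-1}$ of them. Hence $\hat Y$ lies in a fixed set of at most $2^{bT^{s-1}}$ matrices.

*The columns of $Y$ are nearly orthogonal.* If $\tau_l\ne\tau'_l$, the pair $(X(\tau),X(\tau'))$ has the law of $(X,X^B)$ for some $B\subseteq\Gamma_l$. The corresponding columns have expected inner product $\|E_BR\|_2^2=0$. The variance bound gives

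$$\mathbb E\|Y^{\mathsf T}Y-m^2I\|_F\le M\sigma .$$

Obtain $Y_1$ by clipping the singular values $\varsigma_i$ of $Y$ at $m$, and put $Y_2=Y-Y_1$. Then

$$\|Y_2\|_F^2=\sum_i(\varsigma_i-m)_+^2\le\sum_i|\varsigma_i^2-m^2|\le\sqrt M\,\|Y^{\mathsf T}Y-m^2I\|_F .$$

By Cauchy–Schwarz, $\mathbb E\langle Y_2,\hat Y\rangle\le M(M\sigma^2)^{1/4}\|\hat F\|_2$.

*The matrix $Y_1$ is randomly oriented.* Let $U$ be an independent uniform rotation that fixes $e$. Rotating all copies shows that $UY_1$ and $Y_1$ have the same law.

Fix $Y_1$ and a matrix $G$ with $\|G\|_F=1$. The function $U\mapsto\langle UY_1,G\rangle$ is $m$-Lipschitz in the Frobenius norm. Its mean $\langle ee^{\mathsf T}Y_1,G\rangle$ has absolute value at most $m$. By concentration on $SO(d-1)$ [16], it deviates from this mean by more than $tm$ with probability at most $2e^{-cdt^2}$.

A union bound over the normalized nonzero values $G$ of $\hat Y$ gives

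$$\mathbb E\max_G\langle Y_1,G\rangle^2\le Cm^2\left(1+\frac{bT^{s-1}}d\right).$$

By Cauchy–Schwarz, $\mathbb E\langle Y_1,\hat Y\rangle\le CMm\|\hat F\|_2\sqrt{1/M+b/(dT)}$. Adding the two bounds and dividing by $M$ proves the lemma. ∎

Let $s\ge1$ bound the size of every inclusion-minimal uncovered set. One can always take $s=k$: from an uncovered set, keep one missing instance for each node. For disjoint batches, one can take $s=2$.

**Theorem 1.** *Fix $k$ and $s$, and let $F$ satisfy Assumption 2.*

*(a) Every protocol with the given batches and $b=o(d^{1+1/s})$ bits has error at least $\sum_jW_ju_j-o(1)$. In particular, this holds for short protocols.*

*(b) Error $\sum_jW_ju_j+o(1)$ is attained with $O(d\log d)$ bits and a reducer that adds the messages.*

*The $o(1)$ terms are uniform in the batches and, for a given bit budget, in the protocol.*

The formula separates the learning problem, which determines $W_j$, from the data placement, which determines $u_j$. By uniformity, it can be averaged over random placements.

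*Proof.* Let $R$ be the sum of $F_S$ over all uncovered $S$. By permutation invariance, $\|R\|_2^2=\sum_jW_ju_j$.

(a) Fix the shared randomness. If $\|\hat F\|_2>2\|F\|_2$, the error exceeds $\|F\|_2^2\ge\|R\|_2^2$. Otherwise, use

$$\|F-\hat F\|_2^2\ge2\,\mathbb E\langle F-\hat F,R\rangle-\|R\|_2^2=\|R\|_2^2-2\,\mathbb E\langle R,\hat F\rangle .\tag{2}$$

Group the instances into at most $2^k$ *atoms* according to the batches that contain them. For a set $\mathcal S$ of atoms, let $R_{\mathcal S}$ be the sum of those $F_S$ for which $S$ meets exactly the atoms in $\mathcal S$. Whether $S$ is covered depends only on $\mathcal S$. Thus $R$ is a sum of boundedly many $R_{\mathcal S}$.

Each uncovered $\mathcal S$ contains at most $s$ atoms such that every batch is disjoint from one of them. Let the $\Gamma_l$ be their complements. Every batch lies in some $\Gamma_l$, and $E_{\Gamma_l}R_{\mathcal S}=0$.

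By inclusion–exclusion, $R_{\mathcal S}$ is a signed sum of boundedly many functions $E_{B'}F$. These commute with the rotations that fix $e$, which are the only rotations used in Lemma 1. Moreover, $\langle E_{B'}F(X),E_{B''}F(X^B)\rangle$ is a conditional expectation of a variable with the law of $\langle F(X),F(X^{B\cap B'\cap B''})\rangle$. The variance hypothesis therefore holds with $\sigma^2=O(1/d)$.

Choose $T$ with $(b+d)/d=o(T)$ and $T^s=o(d)$. Lemma 1 gives $\mathbb E\langle R,\hat F\rangle\le o(1)$, and (2) proves (a).

(b) Node $a$ computes

$$F_a=E_{B_a}\prod_{a'<a}(I-E_{B_{a'}})F .$$

This is the sum of the $F_S$ for which $B_a$ is the first batch containing $S$. Hence $\sum_aF_a=F-R$.

Assumption 2 with $B=[n]$ bounds $\mathbb E|F|^4$, and therefore $\mathbb E|F_a|^4$. The node replaces $F_a$ by zero if $|F_a|>d$, and otherwise rounds it to a $(1/d)$-net of the ball of radius $d$. Such a net needs at most $(3d^2)^d$ points, and the added error is $o(1)$. ∎

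## 4 Interactions in the Equilibrium Point

We first compute $W_j$ for regularized classifiers and then transfer the result to the game.

### 4.1 Regularized Classifiers

Let $v$ minimize

$$L(v)=\frac1n\sum_i\phi(\langle\xi_i,v\rangle)+\frac\lambda2|v|^2 .\tag{3}$$

**Assumption 3.** *The constant $\lambda$ is positive. The loss $\phi$ is three times continuously differentiable, $\phi''>0$, both $\phi''$ and $\phi'''$ are bounded, and $\phi'(0)\ne0$.*

For $\chi>0$, define $\psi_\chi$ by

$$\psi_\chi\big(z+\chi\phi'(z)\big)=\phi'(z).$$

This function is strictly increasing and has Lipschitz constant at most $\sup\phi''$.

Let $L_{-i}$ be (3) without its $i$th term. Let $v_{-i}$ be its minimizer and $H_{-i}$ its Hessian at that point. Put

$$z_i=\langle\xi_i,v\rangle,\qquad h_i=\langle\xi_i,v_{-i}\rangle,\qquad \chi_d=\frac1n\,\mathbb E\operatorname{tr}H_{-i}^{-1}.$$

We write $Y=\mathcal O(a_d)$ if every moment of $|Y|/a_d$ is bounded uniformly in $d$. For example, $\|X\|=\mathcal O(\sqrt d)$. The spectrum of $H_{-i}$ lies in $[\lambda,\lambda+C\|X\|^2/n]$, so $c\le\chi_d\le C$.

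**Lemma 2.** *Under Assumption 3:*

*(a) $|v|=\mathcal O(1)$ and $|v-v_{-i}|=\mathcal O(d^{-1/2})$.*

*(b) $\langle\mu,v\rangle$ and $\langle v(X),v(X^B)\rangle$ differ from their means by $\mathcal O(d^{-1/2})$, uniformly in $B$.*

*(c) $\phi'(z_i)=\psi_{\chi_d}(h_i)+\mathcal O(d^{-1/2})$ and $z_i=h_i-\chi_d\psi_{\chi_d}(h_i)+\mathcal O(d^{-1/2})$.*

*In particular, $v$ satisfies Assumption 2.*

*Proof.* (a) Strong convexity gives $\lambda|v|\le|\phi'(0)|\,\|X\|/\sqrt n$, and the same holds for $v_{-i}$. Since $v_{-i}$ is independent of $\xi_i$, we have $h_i=\mathcal O(1)$. Optimality of $v$ means

$$\nabla L_{-i}(v)=-\phi'(z_i)\,\xi_i/n .\tag{4}$$

Taking the inner product with $v-v_{-i}$ shows that $\phi'(z_i)(h_i-z_i)\ge0$. As $\phi'$ is increasing, $|\phi'(z_i)|\le|\phi'(h_i)|=\mathcal O(1)$. Equation (4) and strong convexity now give (a).

(b) Let $H=\nabla^2L(v)$ and $D=\operatorname{diag}(\phi''(z_i))$. In a direction $\dot X$ with $\|\dot X\|_F=1$, the minimizer has derivative

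$$\dot v=-\frac1nH^{-1}\big(\dot X^{\mathsf T}\phi'(Xv)+X^{\mathsf T}D\dot Xv\big).$$

Hence $|\dot v|=\mathcal O(d^{-1/2})$, simultaneously for all such directions. The Gaussian Poincaré inequality $\|Y-\mathbb EY\|_{L^q}\le C_q\||\nabla Y|\|_{L^q}$ [18] proves (b).

(c) Since $\phi'''$ is bounded, $\|\dot D\|_F\le C|\dot Xv+X\dot v|=\mathcal O(1)$, and so $\|\dot H\|_F=\mathcal O(1)$. The derivative of $\operatorname{tr}H^{-1}/n$ is at most $\sqrt d\,\|\dot H\|_F/(\lambda^2n)$ in absolute value. The same calculation applies to $L_{-i}$, and the Poincaré inequality gives $\operatorname{tr}H_{-i}^{-1}/n=\chi_d+\mathcal O(d^{-1/2})$.

Put $g=H_{-i}^{-1}\xi_i/n$ and condition on the other instances. The moments of Gaussian quadratic and linear forms give

$$\langle\xi_i,g\rangle=\chi_d+\mathcal O(d^{-1/2}),\qquad\langle\xi_j,g\rangle=\mathcal O(d^{-1/2})\quad(j\ne i).$$

For $\tilde v=v_{-i}-\phi'(z_i)g$, a Taylor expansion around $v_{-i}$ yields

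$$\big|\nabla L_{-i}(\tilde v)+\phi'(z_i)\xi_i/n\big|\le\frac{C\|X\|}n\,\phi'(z_i)^2\Big(\sum_{j\ne i}\langle\xi_j,g\rangle^4\Big)^{1/2}=\mathcal O(1/d).$$

By (4) and strong convexity, $|v-\tilde v|=\mathcal O(1/d)$. Multiplying by $\xi_i$ gives $z_i+\chi_d\phi'(z_i)=h_i+\mathcal O(d^{-1/2})$. Applying $\psi_{\chi_d}$ proves (c). ∎

By boundedness, every sequence of dimensions has a subsequence along which

$$\chi_d\to\chi,\qquad\mathbb E\langle\mu,v\rangle\to a,\qquad W_0\to Q_0,\qquad\sum_{j\ge1}W_j\to V.\tag{5}$$

Write $\psi=\psi_\chi$ and $h=a+\sqrt{Q_0}\,Z_0+\sqrt V\,Z$, where $Z_0$ and $Z$ are independent standard normal variables. Let $\mathrm H_l$ be the orthonormal Hermite polynomials, and put

$$\pi_l=\frac{\mathbb E\big[\big(\mathbb E[\psi(h)\mathrm H_l(Z)\mid Z_0]\big)^2\big]}{\mathbb E\,\psi(h)^2},\qquad l=0,1,\dots$$

These numbers sum to one. Let $J$ be the number of vertices of a Galton–Watson tree with offspring law $\pi$.

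**Theorem 2.** *Under Assumption 3, along every subsequence satisfying (5),*

$$V=\frac{\chi\,\mathbb E\psi(h)^2}{\lambda+\mathbb E\psi'(h)}>0,\qquad \mathbb EJ<\infty,\qquad\sum_{j\ge1}\big|W_j-V\Pr(J=j)\big|\to0 .$$

*For fixed $k$, the optimal error of short protocols for $v$ is therefore $V\,\mathbb E[u_J]+o(1)$.*

*Proof.* Lemma 2(a) gives

$$\sum_jjW_j=\sum_i\|v-E_{[n]\setminus\{i\}}v\|_2^2\le\sum_i\|v-v_{-i}\|_2^2\le C .$$

So every subsequence has a further subsequence along which $(W_j)$ converges in $\ell^1$, say to $(\omega_j)$. It suffices to identify this limit. Put $Q(t)=\sum_j\omega_jt^j$.

Fix $t\in[0,1]$, take $|B|=\lfloor tn\rfloor$, and let $\tilde v=v(X^B)$. Then

$$\mathbb E\langle v,\tilde v\rangle=\sum_jW_j\binom{|B|}j\Big/\binom nj\to Q(t).$$

Optimality of $v$ gives

$$\lambda\langle v,\tilde v\rangle=-\frac1n\sum_i\phi'(z_i)\langle\xi_i,\tilde v\rangle .$$

For $i\in B$, put $\tilde h_i=\langle\xi_i,\tilde v_{-i}\rangle$. By Lemma 2(c), $\langle\xi_i,\tilde v\rangle=\tilde h_i-\chi_d\psi_{\chi_d}(\tilde h_i)+\mathcal O(d^{-1/2})$. For $i\notin B$, put $\tilde h_i=\langle\xi_i,\tilde v\rangle$.

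In both cases, $h_i$ and $\tilde h_i$ are inner products of $\xi_i$ with vectors that are independent of $\xi_i$. By Lemma 2(a,b), the pair converges in law, with bounded moments, to a Gaussian pair $(h,\tilde h)$. This pair has means $a$, variances $Q(1)$ and covariance $Q(t)$. Therefore

$$\lambda Q(t)=-\mathbb E[\psi(h)\tilde h]+t\chi\,\mathbb E[\psi(h)\psi(\tilde h)].$$

Gaussian integration by parts gives $\mathbb E[\psi(h)\tilde h]=a\,\mathbb E\psi(h)+Q(t)\,\mathbb E\psi'(h)$. Subtracting the equation for $t=0$, we obtain

$$Q(t)-Q(0)=\frac{t\chi\,\mathbb E[\psi(h)\psi(\tilde h)]}{\lambda+\mathbb E\psi'(h)} .\tag{6}$$

The case $t=1$ is the formula for $V$. For positivity, note that $|\phi'(0)|\,|\bar\xi|=|\nabla L(0)|\le(\lambda+C\|X\|^2/n)|v|$, while $|\bar\xi|^2\to|\mu|^2+1/\alpha$ in probability. Hence $Q(1)>0$. Since $\psi$ is strictly increasing, $\mathbb E\psi(h)^2>0$ and $V>0$.

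Put $G(t)=(Q(t)-Q_0)/V$. We can write $\tilde h=a+\sqrt{Q_0}\,Z_0+\sqrt V\,\tilde Z$, where $Z$ and $\tilde Z$ have correlation $G(t)$. Expanding in Hermite polynomials turns (6) into

$$G(t)=t\sum_l\pi_l\,G(t)^l .$$

For $t<1$, this equation has a unique root in $[0,1]$ by convexity. Conditioning on the number of children of the tree's first vertex shows that $\mathbb E[t^J;J<\infty]$ is such a root [14]. Thus $\omega_j=V\Pr(J=j)$ for $j\ge1$. Finally, $G(1)=1$, and so $\mathbb EJ=\sum_jj\omega_j/V\le C/V$. The last claim follows from Theorem 1. ∎

### 4.2 The Prediction Game

**Lemma 3.** *Under Assumption 1, $w^*$ is well defined and satisfies Assumption 2. Every sequence of dimensions has a subsequence along which*

$$\|w^*-(1-\beta)(v+\zeta\bar\xi)\|_2\to0 .$$

*Here $v$ minimizes (3) with $\phi(z)=\ell(z)+\beta z$, and $\lambda,\beta,\zeta\ge0$ are constants. They satisfy $c\le\lambda\le C$, $\beta\le1-c$ and $|\beta-\frac12|\ge c$, uniformly over such subsequences.*

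*Proof.* Suppose that $\|X\|\le K\sqrt n$. Let $g_f$ and $g_g$ be the gradients of the two loss terms with respect to $(I+A)^{\mathsf T}w$. Since $\ell(-z)=\ell(z)+z$, we have $g_g=g_f+\bar\xi$. Since $|\ell'+\frac12|\le\frac12$, their mean $\bar g$ satisfies $|\bar g|\le K/2$. The pseudo-gradient of the game is

$$\Psi(w,A)=\big((I+A)g_f+\rho_fw,\;\;wg_g^{\mathsf T}+\rho_gA\big).$$

The loss terms consist of a common convex function of $(I+A)^{\mathsf T}w$, with gradient $\bar g$, and the zero-sum terms $\mp\frac12w^{\mathsf T}(I+A)\bar\xi$. The latter contribute a skew-symmetric Jacobian. As in [13], the quadratic form of the Jacobian of $\Psi$ is therefore at least

$$\rho_f|\dot w|^2+\rho_g\|\dot A\|_F^2+2\dot w^{\mathsf T}\dot A\bar g\ge c\big(|\dot w|^2+\|\dot A\|_F^2\big).$$

So $\Psi$ is strongly monotone and has a unique zero, of norm at most $|\Psi(0,0)|/c\le C$. Each cost is convex in its player's variable, so this zero is the unique equilibrium.

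At bounded $(w,A)$, the map $X\mapsto\Psi$ is $C/\sqrt n$-Lipschitz in the Frobenius norm. By strong monotonicity, so is the equilibrium. Clipping singular values is a nonexpansive projection that commutes with rotations and permutations. The Poincaré inequality now gives Assumption 2.

At the equilibrium, put

$$v^*=(I+A^*)^{\mathsf T}w^*,\qquad \zeta=|w^*|^2/\rho_g,\qquad\nu=\rho_f-\langle g_f,g_g\rangle/\rho_g .$$

Since $\langle g_f,g_g\rangle\le|\bar g|^2$, we have $c\le\nu\le C$. The equation $\Psi=0$ gives $A^*=-w^*g_g^{\mathsf T}/\rho_g$, then $g_f=-\nu w^*$, and then $v^*=(1+\zeta\nu)w^*-\zeta\bar\xi$. With $\lambda=\nu/(1+\zeta\nu)$ and $\beta=\zeta\lambda$, these identities read

$$w^*=(1-\beta)(v^*+\zeta\bar\xi),\qquad g_f+\beta\bar\xi+\lambda v^*=0 .$$

Thus $v^*$ minimizes (3) with data-dependent coefficients $\lambda\in[c,C]$ and $\beta\in[0,1-c]$.

Multiplying the first component of $\Psi=0$ by $w^*$ gives $\rho_f|w^*|^2=\nu\langle v^*,w^*\rangle$. Hence $|g_f|=\nu|w^*|\le C|v^*|$. Also $|g_f+\bar\xi/2|\le K^2|v^*|/4$, so $|\bar\xi|\le C|v^*|$. Strong convexity gives $\lambda|v^*|\le|\beta-\frac12|\,|\bar\xi|$. It follows that $|\beta-\frac12|\ge c$ almost surely.

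The coefficients $\lambda,\beta,\zeta$ are bounded $C/\sqrt n$-Lipschitz functions of $X$. Along a subsequence, they converge in $L^2$ to constants. By strong convexity, replacing them by these constants moves the minimizer by $o(1)$ in $L^2$. The event $\|X\|>K\sqrt n$ contributes $o(1)$, because all fourth moments are bounded. ∎

**Theorem 3.** *Let Assumption 1 hold, fix $k$, and suppose that every instance lies in some batch. Along every subsequence satisfying Lemma 3 and (5), the optimal error of short protocols for $w^*$ is*

$$(1-\beta)^2\,V\;\mathbb E[u_J]+o(1).$$

To read this formula, grow the tree and assign distinct random instances to its vertices. Then $\mathbb E[u_J]$ is the probability that no node holds all of them.

*Proof.* Apply the orthogonal projection onto the uncovered interactions of order at least two. It annihilates $\bar\xi$. By Lemma 3 and Theorem 2, uniformly over all choices of batches,

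$$\sum_{j\ge2}W_j(w^*)\,u_j=(1-\beta)^2V\,\mathbb E[u_J;\,J\ge2]+o(1).\tag{7}$$

By hypothesis $u_0=u_1=0$, so Theorem 1 completes the proof. ∎

## 5 The Number of Nodes

By (1), $k$ batches of size $pn$ miss most interactions of order well above $\log k/\log(1/p)$. The required number of nodes therefore depends on the tail of $J$.

### 5.1 Logistic Loss

In this subsection, constants depend only on the parameters in Assumption 1. The estimates of Section 4.1 are uniform over the compact range of $(\lambda,\beta)$ in Lemma 3. They give $c\le\chi\le C$, $|a|\le C$ and $c\le Q_0+V\le C$. By compactness, $\mathbb E\psi(h)^2\ge c$. Hence $V\ge c$ and $\mathbb EJ\le C$, so the offspring mean $\bar\pi=1-1/\mathbb EJ$ is at most $1-c$.

Hermite coefficients of bounded analytic functions on a strip decay like $e^{-c\sqrt l}$ [15]. We need two-sided tail bounds for every index, and prove them directly.

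**Lemma 4.** *For the tree of Theorem 3 and all $j\ge1$,*

$$e^{-C\sqrt j}\le\Pr(J>j)\le Ce^{-c\sqrt j}.$$

*Proof.* Here $\phi'(z)=\beta-\frac12+\frac12\tanh(z/2)$. Put $\eta(z)=z+\chi\phi'(z)$, so that $\psi(\eta(z))=\phi'(z)$ for real $z$. Let $N,N_1,N_2,\dots$ be independent with law $\pi$.

*Upper bound.* On the strip $|\operatorname{Im}z|\le1$, the functions $\phi'$ and $\eta''$ are holomorphic and bounded. On the real line, $1\le\eta'\le C$. By the inverse function theorem, $\psi$ has a uniformly bounded holomorphic extension to a disc of fixed radius around each real point. Cauchy's estimate gives $|\psi^{(q)}|\le C^qq!$ on $\mathbb R$. Differentiating the Hermite expansion $q$ times yields

$$\mathbb E[N(N-1)\cdots(N-q+1)]=\frac{V^q\,\mathbb E\,\psi^{(q)}(h)^2}{\mathbb E\,\psi(h)^2}\le(Cq^2)^q .$$

Markov's inequality with $q=\lfloor c\sqrt j\rfloor$ shows that $\Pr(N>j)\le Ce^{-c\sqrt j}$.

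Choose $c_0>0$ with $\mathbb E[N^2e^{c_0\sqrt N}]\le C$, and put $t=c_0/\sqrt j$. On the event $N\le j$ we have $tN\le c_0\sqrt N$, so

$$\mathbb E[e^{tN};\,N\le j]\le1+t\bar\pi+Ct^2 .$$

Explore the tree one vertex at a time. If $J>j$, the first $j$ vertices have at least $j$ children in total. Hence

$$\Pr(J>j)\le\Pr(N_1+\dots+N_j\ge j)\le j\Pr(N>j)+e^{-jt(1-\bar\pi)+Cjt^2}\le Ce^{-c\sqrt j}.$$

*Lower bound.* Since $\Pr(J>j)\ge\Pr(N>j)$, it suffices to bound the Hermite tail. Fix $Z_0\in[-1,1]$. Let $P(h)$ be the Hermite truncation of $\psi(h)$ at degree $j$ in $Z$, and let $\epsilon$ be its conditional $L^2$ error. We show that $\epsilon\ge e^{-C\sqrt j}$.

First, $\eta$ identifies two points that $\phi'$ separates. We have $\eta(iy)-\eta(0)=i\big(y+\frac\chi2\tan\frac y2\big)$, which vanishes at some $y_1\in(\pi,2\pi)$. Because $\chi\ge c$, we have $y_1\ge\pi+2\delta$ for a constant $\delta\in(0,1)$. The function $g(z)=P(\eta(z))-\phi'(z)$ therefore satisfies

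$$|g(0)-g(iy_1)|=|\phi'(0)-\phi'(iy_1)|=y_1/\chi\ge c .\tag{8}$$

Let $\Omega$ be the disc $|z|<8$ without the closed discs of radius $\delta$ around $\pm i\pi$. The functions $\phi'$ and $\eta$ are holomorphic and bounded on $\Omega$.

Cauchy's estimate for the generating function $e^{zt-t^2/2}$ on $|t|=\sqrt l$ gives $|\mathrm H_l(z)|\le C(l+1)^{1/4}e^{|z|\sqrt l}$. The Hermite coefficients of $P$ are at most one in absolute value, because $|\psi|\le1$. Thus $|g|\le\Lambda:=e^{C\sqrt j}$ on $\Omega$.

The conditional density of $h$ is bounded below on $\eta([-1,1])$. Hence $\|g\|_{L^2[-1,1]}\le C\epsilon$. Cauchy's estimate bounds the derivative of $g/\Lambda$ on this interval, and so

$$\sup_{[-1,1]}|g/\Lambda|\le C\epsilon^{2/3}.$$

We now use the two-constants theorem [20]. For each compact subset of the connected domain $\Omega$, there is a $\vartheta\in(0,1]$ with the following property. A holomorphic function bounded by $1$ on $\Omega$ and by $\epsilon'$ on $[-1,1]$ is bounded by $(\epsilon')^\vartheta$ on that subset.

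Apply this to $\{0\}\cup i[\pi+2\delta,2\pi]$. By (8), $c\le C\Lambda\epsilon^{2\vartheta/3}$, so $\epsilon\ge e^{-C\sqrt j}$. Averaging $\epsilon^2$ over $Z_0\in[-1,1]$ proves the claim. ∎

**Theorem 4.** *Let Assumption 1 hold and fix $p\in(0,1)$. For every sufficiently large fixed $k$, with $D=\log k/\log(1/p)$, the following holds for the target $w^*$ as $d\to\infty$.*

*(a) Every short protocol with $k$ batches of size at most $pn$ has error at least $e^{-C\sqrt D}-o(1)$.*

*(b) Some such protocol, which depends on the data distribution, has error at most $e^{-c\sqrt D}+o(1)$.*

*The constants $c,C$ do not depend on $p$ or $k$. Hence limiting error $\varepsilon$ requires, and is achieved by, $(1/p)^{\Theta(\log^2(1/\varepsilon))}$ nodes as $\varepsilon\to0$.*

*Proof.* All constants are uniform over subsequences, so we may assume that (7) holds.

(a) Put $j_0=\lceil\log(2k)/\log(1/p)\rceil\le2D+1$. By (1), $u_j\ge\frac12$ for $j\ge j_0$. Theorem 1 and (7) bound the error below by $c\Pr(J>j_0)-o(1)$. Apply Lemma 4.

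(b) Choose the batches independently and uniformly among the sets of size $\lfloor pn\rfloor$. For $j\le D/2$,

$$\mathbb Eu_j\to(1-p^j)^k\le e^{-\sqrt k}.$$

By Theorem 1 and (7), the error is at most $Ce^{-\sqrt k}+C\Pr(J>D/2)+o(1)$. Apply Lemma 4 again. ∎

The lower bound also applies to the Nikaido–Isoda gap measured in [13], for protocols that output $(w,A)$ in a ball of fixed radius. On such a ball, each cost is strongly convex and smooth in its own variable. The gap is thus comparable to $|\Psi(w,A)|^2$, which is at least $c|w-w^*|^2$.

With $\beta=0$, the same proof gives Theorem 4 for ordinary regularized logistic regression.

### 5.2 Squared Loss

For $\phi(z)=\frac12(1-z)^2$, the function $\psi$ is affine, and the tree is a path. The error then decays polynomially in $k$, and its exponent can be attained on arbitrary data.

Fix $0<\lambda<1<\kappa$. Call a data set *admissible* if the spectrum of $H=X^{\mathsf T}X/n+\lambda I$ lies in $[1,\kappa]$. The target is the ridge solution $v=H^{-1}\bar\xi$. For $p\in(0,1)$, put

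$$r=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad\omega=\frac{\log(1/r)}{\log(1/p)} .$$

**Theorem 5.** *For every $\delta>0$ and every sufficiently large fixed $k$, the following holds for $k$ batches of size at most $pn$.*

*(a) For all $d$ and all sufficiently large $n$, a deterministic protocol with $O(d)$ bits has squared error at most $k^{-\omega+\delta}$ on every admissible data set.*

*(b) There is an $\alpha>1$ such that, with $n=\lfloor\alpha d\rfloor$, every short protocol has, for all large $d$, expected squared error at least $k^{-\omega-\delta}$ on some admissible data set.*

The number $r$ is the contraction factor of Chebyshev iteration for the squared error. Each iteration that is to be absorbed into the single round thus costs a factor of about $1/p$ in the number of nodes.

*Proof.* (a) For each $D$, the Chebyshev construction gives a polynomial $P$ of degree $D-1$ with $|1-tP(t)|\le2r^{D/2}$ on $[1,\kappa]$. Since $|v|\le\sqrt\kappa$,

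$$|P(H)\bar\xi-v|^2\le4\kappa r^D .$$

Split the sample into $D^2$ blocks of nearly equal size, and write $H-\lambda I$ and $\bar\xi$ as sums over the blocks. Then $P(H)\bar\xi$ is a sum of terms that each involve at most $D$ blocks.

Give each node $\lfloor pD^2\rfloor-1$ random blocks. For large $n$, this respects the batch size. For large $D$, a node holds a given set of $D$ blocks with probability at least

$$\big(p-(D+1)/D^2\big)^D\ge c_p\,p^D .$$

By a union bound, some assignment to $O(p^{-D}D\log D)$ nodes covers all such sets. Fix this assignment and give each term to one node that can compute it. The nodes send their sums, and the reducer adds them.

The sums are bounded in terms of $D$ and $\kappa$, so $O(d)$ bits make the total squared rounding error at most $r^D$. We can take $D=(1-o(1))\log k/\log(1/p)$ as $k\to\infty$, which proves (a).

(b) Take $1<h_-<h_+<\kappa$. Choose $\gamma\in(0,1)$ and $\sigma>0$ with $\lambda+\sigma^2(1\pm\sqrt\gamma)^2=h_\pm$. Let $\alpha=1/\gamma$ and $\xi_i\sim N(0,\sigma^2I)$. The extreme eigenvalues of $H$ converge to $h_\pm$ [5], so the sample is admissible with probability tending to one.

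The vector $\sigma v$ is the ridge solution for standard Gaussian data with regularization $\lambda'=\lambda/\sigma^2$. In Theorem 2, we then have $a=Q_0=0$ and $\psi(h)=(h-1)/(1+\chi)$. The Marchenko–Pastur equation [5] reads

$$\chi\left(\lambda'+\frac1{1+\chi}\right)=\gamma .$$

The offspring law is supported on $\{0,1\}$, and the formula for $V$ gives

$$\pi_1=\frac V{1+V}=\frac{\chi^2}{\gamma(1+\chi)^2}.$$

Substituting $\chi/(1+\chi)=\sqrt{\gamma\pi_1}$ in the Marchenko–Pastur equation yields

$$\sqrt{\pi_1}+\frac1{\sqrt{\pi_1}}=\frac{\lambda'+1+\gamma}{\sqrt\gamma}=2\,\frac{h_++h_-}{h_+-h_-},\qquad\text{so}\qquad\pi_1=\left(\frac{\sqrt{h_+}-\sqrt{h_-}}{\sqrt{h_+}+\sqrt{h_-}}\right)^2 .$$

Thus $W_j(v)\to\sigma^{-2}V(1-\pi_1)\pi_1^{j-1}=\sigma^{-2}\pi_1^j$ for $j\ge1$. With $j_0$ as in the proof of Theorem 4, the error on these data is at least $\frac12\sigma^{-2}\pi_1^{j_0}-o(1)$.

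We may project the output onto the ball of radius $\sqrt\kappa$, since this does not increase the error on admissible data. Inadmissible samples then contribute $o(1)$. Taking $h_-$ close to $1$ and $h_+$ close to $\kappa$ brings $\pi_1$ arbitrarily close to $r$, which proves (b). ∎

Theorem 2 also compares individual placements. Take ridge regression with $\pi_1=1/4$, seven nodes and seven equal blocks.

- If each node holds one block, then $u_j\to1-7^{1-j}$, and the optimal error is $\frac29V$.
- If the batches are the lines of the Fano plane, each node holds three blocks and every pair of instances is covered. Then $u_j\to1-7(3/7)^j+14\cdot7^{-j}$, and the optimal error is $\frac8{225}V$.

## 6 Conclusion

For high-dimensional Gaussian data, a fixed number of nodes and short messages, one MapReduce round recovers the interactions that lie within a batch and no others. For the logistic prediction game under Assumption 1, a branching process determines the weight of the missing interactions. In this model, a gap like the one observed by Großhans and Scheffer persists for every reducer. Overlap shrinks it, but the number of nodes must grow faster than every power of the inverse error.

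The results concern the equilibrium of the sample, not test accuracy. They do not cover data-dependent batches, several rounds, or messages between $d^{1+1/s}$ and $d^2$ bits. The optimal logistic protocol uses the data distribution, and we make no claim about its running time. Whether the rate of Theorem 4 can be attained without knowing the class mean remains open.
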